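# The Tail of the Learned Feature Spectrum: Edge Exponents and Localization after One Large Gradient Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training is often said to lengthen the tail of a network's feature spectrum. For two-layer networks after one gradient step at the maximal learning rate, fixed-point equations for the limiting spectrum are known. We ask what shape the tail has and what its eigenvectors represent, and we answer both questions for a constant second-layer initialization. For tanh, erf and GELU, the density vanishes like a square root at every learning rate, and the edge eigenvectors are delocalized. For rectifiers there is a phase transition at an explicit critical width, above which the eigenvalues in the tail are in one-to-one correspondence with individual training samples. For ReLU in this phase, with rescaled learning rate $\zeta$, the spectral mass within $t$ of the edge is $t^{1/\zeta^2}$ up to an explicit logarithmic factor. The largest bulk eigenvalue has Weibull fluctuations of order $n^{-\zeta^2+o(1)}$, and its eigenvector puts an explicit fraction of its mass on one sample. This phase requires $\zeta^2<1/2$: larger steps cut the tail off.

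## 1 Introduction

Long spectral tails are a widely reported signature of feature learning (Martin and Mahoney, 2021; Wang et al., 2022). We study them in a model where the learned features can be described exactly.

**Models —** We consider the two-layer network
$$f(x;W,a)=\frac1{\sqrt p}\sum_{j=1}^p a_j\,\sigma(w_j^\top x),\qquad x\in\mathbb R^d,$$
with width $p$ and sample size $n$ proportional to $d$.

**Gradient descent —** One gradient step adds an approximately rank-one matrix to $W$ (Ba et al., 2022). For learning rates below the maximal scale, this creates outliers in the feature spectrum and leaves the bulk unchanged (Moniri et al., 2023). At the maximal scale $\eta\asymp d$ the bulk itself moves. Cui et al. (2024) derived equations for it, and Dandi et al. (2024) established a deterministic equivalent. Solving their equations numerically for ReLU with a constant second layer, the latter authors observed a wider support and a longer tail. These results are global. They do not give the decay at the edge, the location of individual eigenvalues there, or the eigenvectors.

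**Summary of main results —**

- After boundedly many directions are removed, the largest eigenvalue converges to the edge of the limiting spectrum (Theorem 4.2).
- For saturating activations, for GELU and SiLU, and for rectifiers below an explicit width $\beta_c$, the edge is a square root and its eigenvectors are delocalized (Theorem 4.4).
- For rectifiers above $\beta_c$, the eigenvalues near the edge follow the order statistics of the samples, and their eigenvectors localize (Theorem 4.5).
- For ReLU this gives a tail exponent that varies continuously with the learning rate, and a Weibull law (Corollary 5.1).

The results concern the actual gradient step and require no smoothness of $\sigma$ beyond Lipschitz continuity.

### Further related works

**Edges of feature spectra —** Extreme eigenvalues of feature covariances are known at initialization (Benigni and Péché, 2022) and after steps too small to move the bulk (Wang, Wu and Fan, 2024). Fan et al. (2026) prove local laws for non-separable covariance matrices, including random features.

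**Edges governed by order statistics —** The mechanism behind Theorem 4.5 was found by Lee and Schnelli (2016) for deformed Wigner matrices, together with partial localization of eigenvectors. The closest results to ours are the Weibull laws of Kwak, Lee and Park (2021) and Ding et al. (2023). They treat a fixed number of eigenvalues of separable models $\Sigma^{1/2}XD$, where $X$ has independent entries or spherical columns and the weights have a postulated polynomial tail. Learned features have dependent coordinates, and their covariance varies from sample to sample by more than a scalar factor. We treat this setting under a second-moment condition alone, for up to a small positive fraction of all eigenvalues.

**Techniques —** Our main estimate builds on the barrier method (Batson, Spielman and Srivastava, 2012; Srivastava and Vershynin, 2013) and the regularity shifts of Chafaï and Tikhomirov (2018). We add a compensator that makes the resolvent a supermartingale, in the spirit of characteristic flows (Huang and Landon, 2019). The square-root analysis follows the theory of positive systems of equations (Drmota, 1997).

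## 2 Notations and Setting

Samples have the form $y=g(x^\top w^\star)$ with $x\sim\mathcal N(0,I_d)$ and $\|w^\star\|=1$. A first batch of size $n_0$ is used for one step on the square loss:
$$w_j^1=w_j^0+\frac{\eta\,a_j^0}{n_0\sqrt p}\sum_{\mu\le n_0}r(x^0_\mu)\,\sigma'(w_j^{0\top}x^0_\mu)\,x^0_\mu,\qquad r(x)=g(x^\top w^\star)-f(x;W^0,a^0).$$
On $n$ fresh inputs $x_\mu$, the feature matrix $\Phi\in\mathbb R^{n\times p}$ has rows $\phi_\mu=\sigma(W^1x_\mu)$.

Let $z,\kappa$ be standard Gaussians and $h_\ell$ the orthonormal Hermite polynomials. Put $c_\ell(t)=\mathbb E[\sigma(t+z)h_\ell(z)]$.

**Assumption 2.1 (Initialization and scaling).** The $w_j^0$ are independent and uniform on the unit sphere, and $a_j^0=p^{-1/2}$. We take $n=\lfloor\alpha d\rfloor$, $p=\lfloor\beta d\rfloor$, $\eta=\tilde\eta d$ and $d^{1+c_0}\le n_0\le d^{1/c_0}$, for positive constants $\alpha,\beta,\tilde\eta,c_0$.

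**Assumption 2.2 (Activation and target).** The function $\sigma$ is Lipschitz and not affine, $\mathbb E\sigma(z)=0$, $c_1(0)\ne0$, and $\sigma'$ has limits $l_\pm$ at $\pm\infty$. The link $g$ is bounded, $\mathbb Eg(z)=0$, and $c_1^\star=\mathbb E[zg(z)]\ne0$.

Named activations are understood to be centered. We distinguish two classes.

- $\sigma$ is of **interior type** if $|c_1(t)|\ge\max|l_\pm|$ for some finite $t$. Examples are tanh, erf, GELU and SiLU.
- $\sigma$ is a **rectifier** if $|\sigma'|\le1$, $l_+=1$ and $|l_-|<1$. Examples are ReLU, leaky ReLU, ELU and softplus.

Define
$$\zeta=\frac{\tilde\eta\,|c_1(0)c_1^\star|}{\beta},\qquad \gamma=\frac\alpha\beta,\qquad e_d=d^{-1/2}+\sqrt{d/n_0}.$$
The linear and nonlinear variances of a neuron form the vector $s=(s_1,s_2)$, where
$$s_1(\kappa)=c_1(\zeta\kappa)^2,\qquad s_2(\kappa)=\sum_{\ell\ge2}c_\ell(\zeta\kappa)^2 .$$
These functions are smooth and bounded, with $s_1>0$ almost everywhere and $s_2>0$. Moreover $s\to(l_\pm^2,0)$ as $\kappa\to\pm\infty$.

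We write $X=O_\prec(Y)$ if, for each $c>0$, $\|X\|\le d^cY$ with probability tending to one, simultaneously over neurons and samples. Inequalities between vectors are entrywise. MP is the Marchenko–Pastur law with ratio $\beta$, mean one and upper edge $t_+=(1+\sqrt\beta)^2$.

## 3 The Features after the First Gradient Step

The learned direction is $v=\hat v/\|\hat v\|$, where $\hat v=\frac{c_1(0)}{n_0}\sum_\mu r(x_\mu^0)x_\mu^0$. Put $\kappa_\mu=v^\top x_\mu$ and $s_\mu=s(\kappa_\mu)$. Let $\mathcal F$ be generated by $W^0$, the first batch and all the $\kappa_\mu$. The **bulk features** are
$$\tilde\phi_\mu=\Pi\big(\phi_\mu-\mathbb E[\phi_\mu\mid\mathcal F]\big),\qquad \Pi=I-\mathbf 1\mathbf 1^\top/p .$$
They are the rows of $\tilde\Phi$, and we regard them as vectors in $\mathbf 1^\perp$. Let $H$ be the Gram matrix of the normalized rows of $W^0(I-w^\star w^{\star\top})$, compressed to $\mathbf 1^\perp$.

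**Lemma 3.1.** *The following hold with probability tending to one.*

1. *Given $\mathcal F$, the $\tilde\phi_\mu$ are independent, centered, $C$-Lipschitz images of standard Gaussian vectors.*
2. *Their conditional covariances are $\Sigma_\mu=s_{\mu,1}H+s_{\mu,2}I+O_\prec(e_d)$ in operator norm.*
3. *The matrix $(\Phi-\tilde\Phi)/\sqrt p$ is within $1/d$ of a matrix whose rank is bounded in terms of $c_0$.*

Let $S=\tilde\Phi^\top\tilde\Phi/p$. Let $\lambda_1\ge\lambda_2\ge\cdots$ and $\psi_i\in\mathbb R^n$ be the eigenvalues and unit eigenvectors of $\tilde\Phi\tilde\Phi^\top/p$. By item 3 and Weyl's inequalities, the eigenvalue estimates below also hold for $\Phi^\top\Phi/p$, up to a bounded shift of the index.

## 4 Main Results

**Definition 4.1 (Fixed point).** For $m=(m_1,m_2)\ge0$, let
$$V(m)=\gamma\,\mathbb E\Big[\frac{s}{1-s\cdot m}\Big],\qquad F(E,m)=\int\frac{(t,1)}{E-V_1(m)t-V_2(m)}\,\mathrm{MP}(dt).$$
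We read both as power series in $m$ and $1/E$ with nonnegative coefficients and values in $[0,\infty]$. Let $m(E)$ be the increasing limit of the iteration $m\mapsto F(E,m)$ started at $0$. It is a power series in $1/E$, and it is the least solution of $m\ge F(E,m)$.

These are the equations of Cui et al. (2024) and Dandi et al. (2024) for a constant second layer, written above the spectrum and in our normalization.

**Theorem 4.2 (No outliers).** *The spectral measure of $S$ converges in probability to a compactly supported law $\nu$. With $E_+=\max\operatorname{supp}\nu$, we have $\int(E-\lambda)^{-1}\nu(d\lambda)=m_2(E)$ for $E>E_+$, and $\lambda_1\to E_+$ in probability.*

**Definition 4.3 (Critical width).** Let $\sigma$ be a rectifier. If $\mathbb E(1-s_1)^{-2}=\infty$, set $\beta_c=\infty$. Otherwise let $b\in(0,1)$ be the unique solution of
$$\frac1b=1+\alpha\,\mathbb E\frac{s_1}{1-s_1-bs_2},\tag{1}$$
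and put
$$\delta(\kappa)=1-s_1-bs_2,\qquad q_{ij}=\alpha\,\mathbb E\frac{s_is_j}{\delta^2}.$$
If $q_{11}\ge1$, set $\beta_c=\infty$. If $q_{11}<1$, set
$$\beta_c=1-\frac2b+b^2q_{22}+\frac{(1+b^2q_{12})^2}{b^2(1-q_{11})}.$$
For $\beta>\beta_c$, define
$$E_*=\frac1b\Big(1+\gamma\,\mathbb E\frac{1-\delta}{\delta}\Big),\qquad \Lambda=\frac{(1-q_{11})(1-\beta_c/\beta)}{1+b^2q_{12}},\qquad \Gamma=\frac{\Lambda}{E_*}\in(0,1).$$

The threshold $\beta_c$ depends only on $\sigma$, $\alpha$ and $\zeta$. The Poincaré inequality gives $s_1+s_2<1$, so
$$(1-b)(1-s_1)\le\delta\le1-s_1,\qquad (1-b)s_2\le\delta.\tag{2}$$
The first bound, applied to an arbitrary $b\in(0,1)$, shows that the right side of (1) is finite. It is also continuous and increasing in $b$, which gives existence and uniqueness.

**Theorem 4.4 (Square-root phase).** *Let $\sigma$ be of interior type, or a rectifier with $\beta<\beta_c$. Near $E_+$, the law $\nu$ has a density asymptotic to a positive multiple of $\sqrt{E_+-\lambda}$. There is a constant $C$ such that, for each fixed $t>0$ and with probability tending to one,*
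$$\|\psi_i\|_\infty^2\le Ct\quad\text{whenever }\lambda_i\ge E_+-t.$$

Write $\delta_\mu=\delta(\kappa_\mu)$, with order statistics $\delta_{(1)}\le\delta_{(2)}\le\cdots$.

**Theorem 4.5 (Localized phase).** *Let $\sigma$ be a rectifier and $\beta>\beta_c$. Then $E_+=E_*$. For all $c>0$ and $\omega\in(0,1)$ there is $\epsilon_0>0$ such that, with probability tending to one, every $i$ with $d^ce_d\le\delta_{(i)}\le\epsilon_0$ satisfies*
$$\Big|\frac{E_+-\lambda_i}{\Lambda\,\delta_{(i)}}-1\Big|\le\omega,\qquad \bigg|\sum_{\mu:\ |\delta_\mu/\delta_{(i)}-1|\le\omega}\psi_i(\mu)^2-\Gamma\bigg|\le\omega .$$
*Moreover, for $0<t\le\epsilon_0$,*
$$\gamma\,\mathbb P\big(\Lambda\delta\le(1-\omega)t\big)\le\nu([E_+-t,E_+])\le\gamma\,\mathbb P\big(\Lambda\delta\le(1+\omega)t\big).$$

**Interpretation and proof sketch —** A sample creates an eigenvalue at $E$ when $s_\mu\cdot m(E)=1$. As $E$ decreases, either the fixed point loses stability first, or $\sup_\kappa s\cdot m(E)$ reaches one first. The first event gives a square root. The second can win only if samples near the supremum are rare, which forces the supremum to lie at $|\kappa|=\infty$. For a rectifier, large $\kappa$ means that almost every neuron is active, and $\delta$ measures how far a sample is from that state.

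The proof removes the samples with small $\delta_\mu$ and controls the resolvent of the others on the real axis. It then restores the removed samples through a Schur complement that is nearly diagonal.

## 5 Consequences of the Main Results

**Corollary 5.1 (ReLU).** *If $\zeta^2\ge1/2$, then $\beta_c=\infty$. If $\zeta^2<1/2$, then $\beta_c\to0$ as $\alpha\to0$. Whenever $\beta>\beta_c$,*
$$\nu([E_+-t,E_+])\sim\gamma\zeta\,\Big(4\pi\log\frac1t\Big)^{(\zeta^{-2}-1)/2}\Big(\frac t{2\Lambda}\Big)^{1/\zeta^2}\qquad(t\downarrow0).$$
*Suppose also that $n_0\ge d^{1+2\zeta^2+c}$ for some $c>0$; for instance, $n_0=d^2$ suffices. Put $\varsigma_n=\frac2\zeta\,n^{-\zeta^2}(4\pi\log n)^{(\zeta^2-1)/2}$. Then for each fixed $k$,*
$$\Big(\frac{E_+-\lambda_i}{\Lambda\varsigma_n}\Big)_{i\le k}\Longrightarrow\Big((\mathsf E_1+\dots+\mathsf E_i)^{\zeta^2}\Big)_{i\le k},$$
*where the $\mathsf E_j$ are independent standard exponentials. If $\mu_i$ is the sample with the $i$-th largest $\kappa_\mu$, then $\psi_i(\mu_i)^2\to\Gamma$ in probability.*

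**What the tail contains —** In the localized phase, the tail lists the samples that are most extreme along the learned direction. Its limiting shape depends on the target only through $|c_1^\star|$. For example, for ReLU with $\alpha=0.8$, the formulas give $\beta_c\approx0.39$ as $\zeta\downarrow0$. At $\beta=1$ they give $\Gamma\approx0.30$, so one sample carries about 30% of the top bulk eigenvector.

**The edge jumps at zero learning rate —** For ReLU, suppose that $\beta$ exceeds the value of $\beta_c$ obtained by setting $\zeta=0$ in Definition 4.3. Then $\lim_{\zeta\downarrow0}E_+$ is strictly larger than the untrained edge. An arbitrarily small step on the maximal scale therefore widens the support by a fixed amount.

**Similar activations have different tails —** GELU always has a square-root edge. For softplus with $\beta>\beta_c$, the tail is log-normal:
$$\log\nu([E_+-t,E_+])\sim-\frac{\log^2t}{2\zeta^2}.$$

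## 6 Conclusions and Limitations

One large gradient step can change the nature of the spectral edge, and the behavior of $\sigma'$ at infinity decides whether it does. Our analysis assumes Gaussian inputs and a constant second layer, whereas the global law of Dandi et al. (2024) allows any finite vocabulary of second-layer values. We do not treat the critical case $\beta=\beta_c$, or the fluctuations of $\lambda_1$ in the square-root phase.

---

# Supplementary material

Appendix A collects standard facts, and Appendix B proves Lemma 3.1. Appendix C proves the main resolvent estimate. Appendix D proves Theorems 4.2 and 4.4, Appendix E proves Theorem 4.5, and Appendix F treats the examples.

## A Preliminaries

**(P1) Quadratic forms** (Adamczak, 2015, Theorem 2.3). Let $\phi$ be a centered $C$-Lipschitz image of a standard Gaussian vector, with covariance $\Sigma$. For deterministic $B$ and $k\ge1$, with probability at least $1-2e^{-k}$,
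$$|\phi^\top B\phi-\operatorname{Tr}\Sigma B|\le C'\big(\sqrt k\,\|B\|_F+k\|B\|\big).$$
In particular, $\operatorname{Var}(\phi^\top B\phi)\le C''\|B\|_F^2$. Taking $k=\log^2d$ allows unions over polynomially many events.

**(P2) Schur's inequality.** If $H$ is a correlation matrix, then $\|M\odot H\|\le\|M\|$ for every $M$.

**(P3) Gram matrices.** Let $H$ be the Gram matrix of $p$ independent uniform unit vectors $o_j\in\mathbb R^{d-1}$. It is within $O_\prec(d^{-1/2})$ of a Wishart matrix. Hence $\|H\|\le t_++o(1)$, and
$$\tfrac1p\operatorname{Tr}\varphi(H)=\int\varphi\,d\mathrm{MP}+O_\prec(d^{-1/2})$$
uniformly over $\varphi$ analytic and uniformly bounded on a fixed neighborhood of $[0,t_+]$ (Bai and Silverstein, 2004). By interlacing, both statements survive compression to $\mathbf 1^\perp$. We also have
$$H^{\odot2}=I+\frac{\mathbf 1\mathbf 1^\top}{d-1}+O_\prec(d^{-1/2}),\qquad \sup_{\ell\ge3}\|H^{\odot\ell}-I\|=O_\prec(d^{-1/2}).$$
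The second bound follows from the Frobenius norm. For the first, we use Theorem 5.62 of Vershynin (2010). For $p$ independent unit vectors $A_j$ in dimension at least $p$, each isotropic up to scale, it states that
$$\mathbb E\big\|(\langle A_i,A_j\rangle)_{ij}-I\big\|\le C\Big(\log p\cdot\mathbb E\max_j\sum_{i\ne j}\langle A_i,A_j\rangle^2\Big)^{1/2}.$$
Apply it to $A_j\propto o_jo_j^\top-I/(d-1)$ in the space of traceless symmetric matrices.

**(P4) Matrix Bernstein** (Tropp, 2012, Theorem 1.6). A sum of independent centered matrices of dimensions $O(d)$, with norms at most $L$ and variance parameter $\mathsf v$, is $O_\prec(\sqrt{\mathsf v}+L)$.

## B Proof of Lemma 3.1

**The weights.** We use the splitting of Ba et al. (2022). With $\xi(x)=\sigma'(W^0x)-c_1(0)\mathbf 1$,
$$W^1=W^0+\frac\eta p\big(\mathbf 1\hat v^\top+\Delta\big),\qquad \Delta=\frac1{n_0}\sum_\mu r(x^0_\mu)\,\xi(x^0_\mu)\,x_\mu^{0\top}.$$
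Condition on $W^0$, with $\|W^0\|\le C$. The initial output $f_0$ is centered and $Cd^{-1/2}$-Lipschitz, so $\|f_0\|_{L^4}\le Cd^{-1/2}$. It follows that $\hat v=c_1(0)c_1^\star w^\star+O_\prec(e_d)$.

The vector $\xi$ is centered and has bounded entries. Its covariance is bounded, by Mehler's formula and (P2). Truncate on $\{\|x\|^2\le2d,\ |r|\le C\}$, whose complement has probability $e^{-\Omega(d)}$. Then (P4) applies with $\mathsf v,L\le Cd/n_0$ and gives $\Delta=\mathbb E\Delta+O_\prec(e_d)$.

By Hölder's inequality, $\|\mathbb E[f_0\,\xi x^\top]\|\le Cd^{-1/2}$. Row $j$ of $\mathbb E[g\,\xi x^\top]$ has the form $A_jw^\star+B_jw_j^0$. Let $\theta_j=w_j^{0\top}w^\star=O_\prec(d^{-1/2})$. Since $g$ and $\xi_j$ are both centered, Mehler's formula bounds the inner products of this row with $w^\star$ and $w_j^0$ by $C|\theta_j|$. Thus $|A_j|+|B_j|\le C|\theta_j|$, and
$$W^1=W^0+\frac\eta p\big(\mathbf 1\hat v^\top+Aw^{\star\top}\big)+O_\prec(e_d),\qquad \|A\|_\infty=O_\prec(d^{-1/2}).$$
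With $u=W^1v$, we conclude that
$$\|u-\zeta\mathbf 1\|_\infty=O_\prec(e_d),\qquad W^1(I-vv^\top)=W^0(I-w^\star w^{\star\top})+O_\prec(e_d).$$
The second relation proves item 1, because $(I-vv^\top)x_\mu$ is Gaussian and independent of $\kappa_\mu$.

**The covariance.** Let $\rho_j=1+O_\prec(e_d)$ be the row norms of $W^1(I-vv^\top)$. Let $H'$ be the Gram matrix of its normalized rows, so that $H'=H+O_\prec(e_d)$ before compression. Mehler's formula gives
$$\operatorname{Cov}(\phi_\mu\mid\mathcal F)=\sum_{\ell\ge1}D_\ell\,H'^{\odot\ell}D_\ell,$$
where $D_\ell$ is diagonal and holds the $\ell$-th Hermite coefficients of $z\mapsto\sigma(u_j\kappa_\mu+\rho_jz)$.

Since $\sigma$ is Lipschitz and $\kappa_\mu=O_\prec(1)$, we have $\|\sum_\ell(D_\ell-c_\ell(\zeta\kappa_\mu))^2\|=O_\prec(e_d^2)$. By (P2), $\|H'^{\odot\ell}\|\le C$. Cauchy–Schwarz in $\ell$ then lets us replace $D_\ell$ by $c_\ell(\zeta\kappa_\mu)I$, at cost $O_\prec(e_d)$.

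Also by (P2), $\|H'^{\odot\ell}-H^{\odot\ell}\|\le\ell\|H'-H\|$. As $\sum_\ell\ell c_\ell^2\le\|\sigma'\|_\infty^2$, we may replace $H'$ by $H$ at the same cost. Item 2 now follows from (P3), since $\Pi\mathbf 1=0$.

**The mean.** For $\rho$ near one, the function $(t,\rho)\mapsto\mathbb E\sigma(t+\rho z)$ has bounded derivatives of every positive order. Expand its value at $(u_j\kappa_\mu,\rho_j)$ around $(\zeta\kappa_\mu,1)$, to a fixed order at which the remainder is below $d^{-2}$. Each Taylor term has rank one in $(\mu,j)$, and $\Pi$ contributes one more rank. This proves item 3. ∎

## C A Barrier Estimate for the Resolvent

Fix a small $c>0$ and put $\epsilon_d=d^ce_d$. We condition on $\mathcal F$ and work on the event where the errors in Lemma 3.1 and (P3) are at most $d^{c/4}e_d$.

Write $B_1=H$ and $B_2=I$. For an $\mathcal F$-measurable set $U\subset[n]$, define
$$S_U=\frac1p\sum_{\mu\in U}\tilde\phi_\mu\tilde\phi_\mu^\top,\qquad G_U(E)=(E-S_U)^{-1},\qquad \hat m_i(E)=\frac1p\operatorname{Tr}B_iG_U(E).$$
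Let $V_U(m)=\frac1p\sum_{\mu\in U}s_\mu/(1-s_\mu\cdot m)$, and let $F_U$ be $F$ with $V_U$ in place of $V$.

**Proposition C.1.** *Let $E_1\le C_0$, $\bar m\in[0,C_0]^2$ and $\rho\ge\epsilon_d/2$ satisfy:*

1. *$1-s_\mu\cdot\bar m\ge\rho$ for $\mu\in U$, and $\frac1p\sum_{\mu\in U}(1-s_\mu\cdot\bar m)^{-2}\le C_0$;*
2. *$E_1-V_{U,1}(\bar m)\,t_+-V_{U,2}(\bar m)\ge1/C_0$;*
3. *$F_U(E_1,\bar m)\le\bar m-\rho\mathbf 1$.*

*Fix $K\ge K_0(C_0)$. For large $d$, with probability at least $1-d^{-c}$, there is $\tau\ge0$ such that*
$$S_U\prec(E_1+\tau)I,\qquad \hat m_2(E_1+\tau)\le\bar m_2-K\tau,$$
*and, uniformly for $E\in[E_1+\tau,E_1+1]$,*
$$\operatorname{Tr}G_U(E)^2\le Kp,\qquad \hat m(E)\le\bar m,\qquad \hat m(E)=F_U(E,\hat m(E))+o(\epsilon_d).$$

In particular $\tau\le C_0/K$, which is at most $1/2$ if we take $K_0\ge2C_0$.

*Proof.* **The barrier.** Put
$$\chi_\mu=s_\mu\cdot\bar m+d^{c/2}e_d,\qquad D_\mu=\frac{\Sigma_\mu}{p(1-\chi_\mu)}.$$
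By hypothesis 1, $\sum_UD_\mu=V_{U,1}(\bar m)H+V_{U,2}(\bar m)I+O(d^{c/2}e_d)$. Start from $R=(E_1-\sum_UD_\mu)^{-1}$. Hypotheses 2 and 3 and (P3) give
$$R\succ0,\qquad \operatorname{Tr}R^2\le Kp,\qquad \tfrac1p\operatorname{Tr}B_iR\le\bar m_i-\rho/2.$$

We replace each $D_\mu$ in turn by its sample. Given the current $R$, and writing $\phi=\tilde\phi_\mu$, set
$$R'=(R^{-1}+D_\mu)^{-1},\qquad R''=(R'^{-1}-\phi\phi^\top/p)^{-1},\qquad R_{\rm new}=(R''^{-1}+\tau_\mu)^{-1}.$$
Here $\tau_\mu\ge0$ is the smallest shift for which $\operatorname{Tr}R_{\rm new}^2\le Kp$. We stop if $\phi^\top R'\phi/p>\chi_\mu$, or if $\frac1p\operatorname{Tr}B_iR_{\rm new}>\bar m_i$ for some $i$.

Before stopping, $0\prec R'\preceq R$, and $R'$ is independent of $\phi$. By (P1),
$$\phi^\top R'\phi/p\le s_\mu\cdot\bar m+O(d^{c/4}e_d)\le\chi_\mu$$
outside an event of superpolynomially small probability. On this bound, $R''\succ0$.

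The inequality $(I-X)^{-1}\succeq I+X$ for $0\preceq X\prec I$ gives $R\succeq R'+R'D_\mu R'$. Together with the Sherman–Morrison formula, this yields
$$R''\preceq R'+\frac{R'\phi\phi^\top R'}{p(1-\chi_\mu)}\preceq R+\frac{R'(\phi\phi^\top-\Sigma_\mu)R'}{p(1-\chi_\mu)}.\tag{3}$$

Apply $\frac1p\operatorname{Tr}B_i(\cdot)$ to the last term. The result is a martingale difference. Since $\|R'B_iR'\|_F\le CKp$, its conditional variance is at most $CK^2/(p^2(1-\chi_\mu)^2)$. By hypothesis 1, these variances sum to at most $CK^2/p$. Doob's inequality shows that both stopped martingales stay below $\rho/2$, except with probability $CK^2/(p\rho^2)=O(d^{-2c})$.

Since $R_{\rm new}\preceq R''$, it follows from (3) that the process never stops. It ends at $G_U(E_1+\tau)$, where $\tau=\sum_\mu\tau_\mu$. Each shift lowers the trace by
$$\int_0^{\tau_\mu}\operatorname{Tr}(R''^{-1}+t)^{-2}\,dt\ge Kp\,\tau_\mu .$$
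This proves the claims at $E_1+\tau$. The two upper bounds extend to larger $E$ by monotonicity.

**The equation.** Let $G=G_U(E)$ and $G_\mu=G_{U\setminus\{\mu\}}(E)$. Then $0\prec G_\mu\preceq G$, and $G-G_\mu$ has rank one and norm at most $\sqrt{Kp}$. For any matrix $B$,
$$\frac1p\operatorname{Tr}B(EG-I)=\frac1p\sum_{\mu\in U}\frac{\tilde\phi_\mu^\top BG_\mu\tilde\phi_\mu/p}{1-\tilde\phi_\mu^\top G_\mu\tilde\phi_\mu/p}.$$
For bounded deterministic $B$, (P1) and Lemma 3.1 give
$$\tilde\phi_\mu^\top BG_\mu\tilde\phi_\mu/p=\tfrac1p\operatorname{Tr}BG(s_{\mu,1}H+s_{\mu,2})+O(d^{c/4}e_d).\tag{4}$$
Use (4) in both numerator and denominator. With $\hat V=V_U(\hat m)$, hypothesis 1 and $\hat m\le\bar m$ give
$$\tfrac1p\operatorname{Tr}BG(E-\hat V_1H-\hat V_2)=\tfrac1p\operatorname{Tr}B+O(d^{c/4}e_d).$$

Now choose $B=B_i(E-\hat V_1H-\hat V_2)^{-1}$, which is bounded by hypothesis 2. This random choice is allowed because it depends on only three bounded real parameters. Indeed, (P1) holds simultaneously on a grid of mesh $d^{-10}$ in these parameters, and we may round $E$ upward. An application of (P3) finishes the proof. ∎

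## D The Limiting Law and Its Edge

### D.1 Proof of Theorem 4.2

Take $r>0$ small and $E$ large. Then $F(E,\cdot)$ is a contraction of $[0,r]^2$ into its interior, and $F_{[n]}\to F$ uniformly on that square. Apply Proposition C.1 with $U=[n]$, $\bar m=(r,r)$ and $E_1=E-1$. It gives $\|S\|\le C$ and $\hat m(E)\to m(E)$ in probability.

Hence the spectral measure converges to a compactly supported law $\nu$ with transform $m_2$. Likewise, $m_1$ is the transform of a measure bounded by $t_+\nu$. So the series $m(E)$ is finite for $E>E_+$, and $m_2(E)=\infty$ for $E<E_+$.

For $E'>E_+$, finiteness of $F(E',m(E'))$ forces $s\cdot m(E')\le1$ and $V_1t_++V_2\le E'$. Both coordinates of $m$ decrease strictly in $E$. Therefore
$$\sup_\kappa s\cdot m(E)<1,\qquad V_1t_++V_2<E\qquad(E>E_+).\tag{5}$$

Let $E_+<E'<E_1$ and $\bar m=m(E')$. Then $F(E_1,\bar m)<\bar m$. By (5) and the law of large numbers, Proposition C.1 applies with $U=[n]$ and a constant $\rho$. Thus $\lambda_1\le E_1+\bar m_2/K$. Since $E_1>E_+$ and the large constant $K$ are arbitrary, $\lambda_1\le E_++o(1)$. The lower bound follows from weak convergence. ∎

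### D.2 Approaching the edge

Let $\mathsf e=(0,1)^\top$. The derivatives of $F$ are $\partial_mF=PQ$ and $\partial_EF=-P\mathsf e$, where
$$P=\int\frac{(t,1)^\top(t,1)}{(E-V_1t-V_2)^2}\,\mathrm{MP}(dt),\qquad Q=\gamma\,\mathbb E\frac{ss^\top}{(1-s\cdot m)^2}.$$
All their entries are positive.

For $E>E_+$, differentiation gives $-m'=PQ(-m')+P\mathsf e$, with $-m'>0$. So $PQ$ has spectral radius less than one. In particular $P_{ii}Q_{ii}<1$. Both factors increase as $E\downarrow E_+$, so both stay bounded.

By (5), $m^+=m(E_+)$ is finite. At $(E_+,m^+)$, the matrices $P$ and $Q$ are finite and $PQ$ has spectral radius at most one. Since $\int(t_+-t)^{-2}\mathrm{MP}(dt)=\infty$, we still have $V_1t_++V_2<E_+$.

**Lemma D.1.** *If $\sup_\kappa s\cdot m^+<1$, the conclusions of Theorem 4.4 hold.*

*Proof.* In this case $F$ is analytic near $(E_+,m^+)$. If the spectral radius of $PQ$ were less than one, the implicit function theorem would continue $m_2$ analytically through $E_+\in\operatorname{supp}\nu$. That is impossible, so the radius is one.

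Let $l,r>0$ be the left and right Perron vectors, with $r_2=1$. Since $l^\top P\mathsf e>0$, the differential of $m-F$ has rank two. Its zero set is therefore an analytic curve, with tangent $(dE,dm)=(0,r)$. Parametrize the curve by $m_2$. Then $E'=0$, and differentiating twice gives
$$(l^\top P\mathsf e)\,E''=l^\top\partial_m^2F[r,r]>0.$$
Hence $m_2(E)$ is a convergent series in $\sqrt{E-E_+}$ with a nonzero linear term. Stieltjes inversion gives the density.

For the eigenvectors, take $E=E_++t$; we may assume $t\le1/2$. Apply Proposition C.1 as in D.1, with $E_1+\tau<E$. By (4),
$$\tilde\phi_\mu^\top G_\mu\tilde\phi_\mu/p\le\sup_\kappa s\cdot m^++o(1).$$
Consequently
$$\frac{\psi_i(\mu)^2}{E-\lambda_i}\le\big(E-\tilde\Phi\tilde\Phi^\top/p\big)^{-1}_{\mu\mu}=\frac1{E\,(1-\tilde\phi_\mu^\top G_\mu\tilde\phi_\mu/p)}\le C,$$
with $C$ independent of $t$. ∎

### D.3 Proof of Theorem 4.4 and location of the localized edge

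**Interior type.** Since $s_2>0$, the supremum of $s\cdot m^+$ is attained at some finite $\kappa_0$. If it were equal to one, then $1-s\cdot m^+=O((\kappa-\kappa_0)^2)$ and $Q$ would be infinite. So Lemma D.1 applies.

**Rectifiers.** For $w>t_+$, the integral $h=\int\frac t{w-t}\mathrm{MP}(dt)$ is the root in $(0,\beta^{-1/2})$ of $w=1+\beta+\beta h+1/h$. Moreover $\int\frac1{w-t}\mathrm{MP}(dt)=h/(1+\beta h)$. Take $w=(E-V_2)/V_1$. Then $m=F(E,m)$, with $w>t_+$, is equivalent to
$$\beta V_1=\frac1{m_2}-\frac1{m_1},\qquad E=V_2+\frac{1+V_1m_1}{m_2},\qquad \beta(V_1m_1)^2<1.\tag{6}$$
In particular $m_2<m_1$. Since $s_1+s_2<1$ and $s\to(1,0)$ at $+\infty$, we get $\sup_\kappa s\cdot m=m_1$.

When $m_1=1$, the first two relations in (6) say that $m=m^*:=(1,b)$ and that $E$ is given by the formula for $E_*$. At fixed $E$, the map $V\mapsto m$ has Jacobian $P$, and (6) gives its inverse explicitly. Differentiating this inverse at $m^*$, we find
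$$\beta(P^{-1}-Q)=\begin{pmatrix}1-q_{11}&-b^{-2}-q_{12}\\-b^{-2}-q_{12}&\ b^{-2}(\beta-1+2/b)-q_{22}\end{pmatrix}.\tag{7}$$
When $q_{11}<1$, its determinant is $b^{-2}(1-q_{11})(\beta-\beta_c)$.

Suppose that $m_1^+=1$. Finiteness of $Q$ gives $\mathbb E(1-s_1)^{-2}<\infty$. The spectral radius bound from D.2 makes (7) positive semidefinite. Its off-diagonal entry is nonzero, so $q_{11}<1$ and $\beta\ge\beta_c$. Therefore $\beta<\beta_c$ implies $m_1^+<1$, and Lemma D.1 completes the proof of Theorem 4.4. ∎

Now suppose that $\beta>\beta_c$. At $m^*$ we have $\beta_c\ge(1/b-1)^2=(\beta V_1)^2$. So all three relations in (6) hold, and $m^*=F(E_*,m^*)$. The matrix (7) is positive definite, so $J=PQ$ has spectral radius less than one at this point.

By minimality, $m(E_*)\le m^*$, and hence $E_*\ge E_+$. Since $F$ has nonnegative coefficients,
$$0\le m^*-m(E_*)\le J\big(m^*-m(E_*)\big).$$
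This forces $m(E_*)=m^*$. Then $m_1(E_*)=1$, and (5) gives $E_*=E_+$. Finally, inverting (7) shows that
$$\dot m:=(I-J)^{-1}P\mathsf e=(P^{-1}-Q)^{-1}\mathsf e\quad\text{satisfies}\quad \dot m_1=1/\Lambda .\tag{8}$$

## E Proof of Theorem 4.5

We use Appendix C with an exponent smaller than the $c$ in the theorem. Fix a dyadic scale $\epsilon\in[\epsilon_d,\epsilon_0]$. Here $o(\epsilon)$ means at most any prescribed multiple of $\epsilon$, uniformly over scales, once $\epsilon_0$ is small and $d$ is large; $o(1)$ and $o(\epsilon^2)$ are read in the same way. There are $O(\log d)$ scales, so we may take a union bound over the failure events of Proposition C.1.

**Step 1: removing the extreme samples.** Put
$$E_1=E_*-2\epsilon,\qquad \bar m=m^*+\epsilon\big(2\dot m+(I-J)^{-1}\mathbf 1\big).$$
Choose a constant $L\ge4/\Lambda$ such that $s\cdot(\bar m-m^*)\le L\epsilon/2$ for all $\kappa$. Let $T=\{\mu:\delta_\mu\le L\epsilon\}$ and $U=[n]\setminus T$.

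We have $\mathbb E\delta^{-2}<\infty$ by (2). The law of large numbers and monotonicity in $\epsilon$ give $\frac1p\sum_\mu\delta_\mu^{-2}\min(1,\epsilon/\delta_\mu)=o(1)$. Hence
$$\frac{|T|}p=o(\epsilon^2),\qquad \frac1p\sum_T\frac1{\delta_\mu}=o(\epsilon),\qquad \frac1p\sum_T\frac1{\delta_\mu^2}=o(1),\qquad \frac1p\sum_U\frac{\epsilon^2}{\delta_\mu^3}=o(\epsilon).$$
Also $\frac1p\sum_\mu s_\mu/\delta_\mu=V(m^*)+O_\prec(d^{-1/2})$ by Chebyshev's inequality, and $\frac1p\sum_\mu s_\mu s_\mu^\top/\delta_\mu^2\to Q$.

Expand $1/(\delta_\mu-s_\mu\cdot(m-m^*))$ to first order. For $m^*-C\epsilon\mathbf 1\le m\le\bar m$ and $|E-E_*|\le2\epsilon$, this gives
$$F_U(E,m)=m^*+J(m-m^*)-(E-E_*)P\mathsf e+o(\epsilon).\tag{9}$$
The derivatives of $F_U$ at $(E_*,m^*)$ are $J+o(1)$ and $-P\mathsf e+o(1)$.

In particular, $F_U(E_1,\bar m)=\bar m-\epsilon\mathbf 1+o(\epsilon)$. So Proposition C.1 applies with $\rho=\epsilon/2$ and a constant $C_0$ independent of $\epsilon$.

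**Step 2: the shift is small.** Each coordinate of $F_U$ is jointly convex in $(E,m)$, because $E-V_{U,1}t-V_{U,2}$ is positive and concave. Bound $F_U(E,\hat m)$ from below by its tangent plane at $(E_*,m^*)$, and use the approximate equation for $\hat m$.

The matrix $J_U=\partial_mF_U(E_*,m^*)$ is nonnegative and close to $J$. So $(I-J_U)^{-1}$ is bounded and has nonnegative entries. We obtain
$$\hat m(E)\ge m^*-C(|E-E_*|+\epsilon)\mathbf 1\qquad(E_1+\tau\le E\le E_1+1),$$
with $C$ independent of $K$. At $E=E_1+\tau$ this yields
$$b-C(\tau+3\epsilon)\le\hat m_2\le b+C\epsilon-K\tau .$$
A large constant $K$ therefore forces $\tau\le\epsilon/2$.

For $|E-E_*|\le\epsilon$, the point $\hat m(E)$ now lies in the range of (9). We conclude that
$$0\prec G_U(E)\preceq\frac2\epsilon I,\qquad \|G_U(E)\|_F^2\le Kp,\qquad \hat m(E)=m^*-(E-E_*)\dot m+o(\epsilon).\tag{10}$$

**Step 3: restoring the extreme samples.** Let $\tilde\Phi_T$ consist of the rows indexed by $T$, and put $Y(E)=\tilde\Phi_TG_U(E)\tilde\Phi_T^\top/p$. For a unit vector $x\in\mathbb R^T$, the vector $\tilde\Phi_T^\top x$ is independent of $G_U$. It is a centered $C$-Lipschitz image of a Gaussian vector, with covariance $\sum_\mu x_\mu^2\Sigma_\mu$.

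Apply (P1) on a $1/4$-net of the sphere, with $k=C(|T|+\log^2d)=o(\epsilon^2p)$. By (10),
$$\Big\|Y(E)-\operatorname{diag}\big(\tfrac1p\operatorname{Tr}\Sigma_\mu G_U(E)\big)\Big\|\le C\Big(\sqrt{k/p}+\frac k{p\epsilon}\Big)=o(\epsilon).$$
By (2), $s_\mu=(1,0)+O(\epsilon)$ for $\mu\in T$. Lemma 3.1, (8) and (10) then give
$$Y(E)=I-\operatorname{diag}(\delta_\mu)_{\mu\in T}-\frac{E-E_*}{\Lambda}\,I+o(\epsilon).\tag{11}$$
This is uniform over $|E-E_*|\le\epsilon$, by a finite grid and the monotonicity of $Y$.

**Step 4: eigenvalues.** Since $S_U\prec EI$, the number of eigenvalues of $S$ above $E$ equals the number of eigenvalues of $Y(E)$ above one. Take $E=E_*-t$ with $t\in[\epsilon/2,\epsilon]$. By (11) and the choice of $L$,
$$\#\{\mu:\Lambda\delta_\mu<(1-\omega)t\}\le\#\{i:\lambda_i>E_*-t\}\le\#\{\mu:\Lambda\delta_\mu<(1+\omega)t\}.$$
These bounds hold simultaneously on all scales. After decreasing $\omega$ and $\epsilon_0$, they give the eigenvalue estimate. Dividing by $p$ and letting $d\to\infty$ at fixed $t$ gives the bounds on $\nu$.

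**Step 5: eigenvectors.** Write $(\lambda,\psi)=(\lambda_i,\psi_i)$, and choose the scale for which $E_*-\lambda\in[\epsilon/4,\epsilon/2]$. Let $\psi_T$ be the restriction of $\psi$ to $T$.

The vector $x=\tilde\Phi^\top\psi/\sqrt p$ satisfies $Sx=\lambda x$ and $\|x\|^2=\lambda$. Hence $x=\lambda\,G_U(\lambda)\tilde\Phi_T^\top\psi_T/\sqrt p$, which gives
$$Y(\lambda)\psi_T=\psi_T,\qquad -\lambda\,\psi_T^\top Y'(\lambda)\psi_T=1 .$$

Every quadratic form of $Y(E)$ is convex in $E$. Its derivative at $\lambda$ thus lies between the two difference quotients with step $\epsilon/2$. By (11), $-Y'(\lambda)=I/\Lambda+o(1)$, and so $\|\psi_T\|^2=\Gamma+o(1)$.

The first identity, together with (11) and Step 4, gives
$$\big\|\operatorname{diag}(\delta_\mu-\delta_{(i)})\,\psi_T\big\|=o(\epsilon).$$
So all but $o(1)$ of the mass of $\psi_T$ lies on $\{\mu:|\delta_\mu/\delta_{(i)}-1|\le\omega\}$. This set is contained in $T$, by the choice of $L$. ∎

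## F The Examples

**Proof of Corollary 5.1.** Let $\Psi(t)=\mathbb P(z>t)$ and $t=\zeta\kappa$. For ReLU,
$$s_1=(1-\Psi(t))^2,\qquad s_1+s_2=\operatorname{Var}(t+z)_+ .$$
The variance has derivative $2\Psi(t)\,\mathbb E(t+z)_+>0$. Thus $1-s_1$ and $1-s_1-s_2$ both decrease strictly, and both are asymptotic to $2\Psi(t)$ at $+\infty$. The same holds for their convex combination $\delta$.

It follows that $\mathbb E(1-s_1)^{-2}<\infty$ exactly when $\zeta^2<1/2$. In that case $\mathbb E(1-s_1-s_2)^{-2}<\infty$ as well. So as $\alpha\to0$ we have $b\to1$, $q_{ij}\to0$ and $\beta_c\to0$.

Mills' ratio gives
$$\delta(\kappa)\sim\frac2\zeta\big(\sqrt{2\pi}\,\kappa\big)^{\zeta^2-1}\Psi(\kappa)^{\zeta^2}\qquad(\kappa\to\infty).$$
Inverting this relation, we get
$$\mathbb P(\delta\le t)\sim\zeta\,\Big(4\pi\log\frac1t\Big)^{(\zeta^{-2}-1)/2}\Big(\frac t2\Big)^{1/\zeta^2}.$$
This function is regularly varying, so Theorem 4.5 yields the tail formula.

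The smallest values of $n\Psi(\kappa_\mu)$ converge jointly to the partial sums of the $\mathsf E_j$. Hence $\delta_{(i)}/\varsigma_n\Rightarrow(\mathsf E_1+\dots+\mathsf E_i)^{\zeta^2}$, jointly in $i\le k$. The condition on $n_0$ ensures that $\varsigma_n\gg d^{c'}e_d$ for some $c'>0$, so Theorem 4.5 covers these indices. The limiting points are distinct. The window in that theorem therefore contains only $\mu_i$, with probability tending to one as $d\to\infty$ and then $\omega\to0$. ∎

**The jump at $\zeta=0$.** For ReLU and small $\zeta$, we have $\delta^{-2}\le C(1+\kappa^2)e^{\kappa^2/4}$. By dominated convergence, the quantities in Definition 4.3 are continuous at $\zeta=0$. So $E_+(\zeta)\to E_*(0)$.

At $\zeta=0$, the vector $s$ is constant and $s\cdot m^*<1$. Thus $F$ is analytic near $(E_*(0),m^*)$, where its Jacobian has spectral radius less than one. The implicit function theorem gives a fixed point at some $E<E_*(0)$. By minimality of $m(E)$, the untrained edge is at most this $E$.

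**Softplus.** Here $1-c_1(t)\sim e^{1/2-t}$. By (2), $\delta\asymp e^{-\zeta\kappa}$ at $+\infty$, and Theorem 4.5 gives the log-normal tail.

**GELU and SiLU.** Before centering, $\mathbb E\sigma(t+z)-t$ is negative for large $t$ and tends to zero. Its derivative $c_1(t)-1$ is therefore positive somewhere, so both activations are of interior type.
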